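# Beyond predicate mappings: State-space isomorphism of planning domain models over all object sets is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinah, Long and Eder call two planning domain models functionally equivalent when a renaming of predicates makes their reach sets equal for every set of objects. This paper asks whether the renaming can be replaced by an arbitrary one-to-one translation of states. As in their work, domains are lifted STRIPS without negative preconditions or equality, and every set of ground atoms is a state.

We prove that the resulting problem is undecidable, although functional equivalence itself is decidable. This holds whether the translation must preserve reach sets, single transitions, or transitions together with operator names. It holds even for simple domains that have no add effects and differ in one precondition. For single transitions, it also holds when every operator has at most one parameter. Additionally, we construct two fixed domains whose transition graphs are isomorphic for every set of objects, yet reachability between fully specified states is polynomial in one and PSPACE-complete in the other.

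## 1. Introduction

Comparing a planning domain model with a reference model is a basic task in knowledge engineering. Shrinah, Long and Eder (2021) formalise it through the *reach set* of a domain, the set of pairs of states that are joined by a plan. Their tool D-VAL searches for a bijection between the predicates of two domains under which the reach sets agree for every set of objects.

A predicate mapping is a restrictive kind of translation. A learnt or reformulated model may store the same information as the reference in a different form. Shrinah et al. accordingly exclude domains in which one atom is derived from several others, and they leave unequal numbers of predicates to future work. They also argue that state spaces are isomorphic only when the domains coincide up to names. If that were so, isomorphism could be validated syntactically.

We study the natural end point of relaxing the predicate mapping: the validator may use any bijection between states, chosen separately for each set of objects. We prove three results.

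1. No algorithm decides whether such bijections exist. One reduction covers every criterion between isomorphism of operator-labelled transition graphs and isomorphism of reach sets. The domains it produces are simple, all their operators are primitive, and they have no add effects.
2. Isomorphism of unlabelled transition graphs is already undecidable for operators with at most one parameter.
3. Isomorphism does not preserve the complexity of planning. There are two fixed domains with isomorphic unlabelled transition graphs for every set of objects, such that reach set membership is polynomial for one and PSPACE-complete for the other.

The main obstacle is that the state space contains every set of atoms. The usual reduction adds an operator that becomes applicable when a simulated machine halts. It fails here, because states that claim the machine has halted are present whether it halts or not. The two domains must therefore differ on these states in every case. We arrange that a global rearrangement of states hides the difference exactly when the machine runs forever.

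### 1.1 Paper overview

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 defines three forms of isomorphism. Section 5 outlines the arguments, and Section 6 states the theorems. Sections 7 and 8 give the constructions and their lemmas. Section 9 contains two small examples, and Section 10 concludes. The proofs are in the appendices.

## 2. Related work

Shoeeb and McCluskey (2011) introduced strong and weak equivalence of domain models. Chrpa, Dodaro, Maratea, Mochi and Vallati (2023) measure the edit distance to strong equivalence. Lequen, Cooper and Maris (2024) prove that isomorphism of ground STRIPS instances is complete for graph isomorphism. These notions, like functional equivalence, match the components of two descriptions. Ours match states directly.

Cresswell, McCluskey and West (2013) compare domains through the isomorphism of their state graphs on a given instance. Bonet and Geffner (2020) learn domains from state graphs labelled with operator names, and test them on further instances. Both use the states reachable from an initial state, whereas we follow Shrinah et al. and use all states and all sets of objects. To our knowledge, the decidability of isomorphism in this setting has not been settled before.

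The closest technique is Jančar's (1995) proof that bisimilarity of Petri nets is undecidable. It uses two nearly identical simulations of a counter machine, in which a dishonest step allows two distinguished tokens to be exchanged. The alarms in Section 8 adapt this idea and combine it with the switching of signed graphs and their double covers (Harary, 1953; Gross & Tucker, 1987). That method does not preserve operator names, so Section 7 uses a different one.

We borrow three further devices. Running a deterministic machine in both directions goes back to Post (1947). Expressing a disjunction inside a conjunction through a truth table is used by Gottlob and Papadimitriou (2003). Separating graphs by homomorphism counts is due to Lovász (1967).

## 3. Preliminaries

A domain $D=(P,O)$ has finitely many predicates, possibly nullary, and finitely many operators. An operator $o$ consists of sets $Pre(o)$, $Add(o)$ and $Del(o)$ of atoms over its parameters, with $Del(o)\subseteq Pre(o)$ and $Add(o)\cap Pre(o)=\emptyset$. There is one type, and there are no constants, equalities or negative preconditions.

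Let $Obj$ be a finite non-empty set of objects. A *state* is any set of ground atoms over $Obj$. An action is obtained by assigning objects, not necessarily distinct, to the parameters of an operator. An action $a$ with $Pre(a)\subseteq s$ takes $s$ to $(s\setminus Del(a))\cup Add(a)$.

We write $\Gamma(o,Obj)$ for the set of pairs $(s,t)$ such that an action of $o$ takes $s$ to $t$. The *transition graph* $T(D,Obj)$ has all these pairs as its edges. The *reach set* $\Gamma(D,Obj)$ is its reflexive and transitive closure. Our results also hold if the empty plan is excluded. Walks are directed, but a *component* of a graph is taken with edge directions ignored.

Following Shrinah et al., a domain is *simple* if no two operators have matching predicates in their add effects and in their delete effects. Otherwise it is *complex*. An operator is *primitive* if the other operators cannot reproduce all its transitions.

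### 3.1 Machines and graphs

A two-counter machine has a finite set $Q$ of labels, including distinct labels $q_0$ and $q_h$. Each $q\neq q_h$ carries one instruction of one of two kinds:

- increment counter $i$ and go to $q'$;
- go to $q'$ if counter $i$ is zero, and otherwise decrement it and go to $q''$.

The machine *halts* if its run from $(q_0,0,0)$ reaches $q_h$. Without loss of generality, $q',q''\ne q$, and a halting run ends with both counters zero. Halting is $\Sigma^0_1$-complete (Minsky, 1967).

**Fact 1.** *In the graph of a partial function, the component of a vertex $t$ without a successor consists of the vertices whose run ends at $t$.*

Indeed, this set is closed under successors and predecessors.

Let $\hom(F,G)$ be the number of edge-preserving maps from a finite directed graph $F$ to $G$. The next fact follows directly from the definition.

**Fact 2.** *The number $\hom(F,G)$ is an isomorphism invariant of $G$. It is multiplicative over direct products and, if $F$ has one component, additive over disjoint unions.*

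## 4. The definition of the isomorphism of planning domain models

**Definition 4.1.** Two domains $D$ and $D'$ are *operator isomorphic*, *transition isomorphic* or *reach isomorphic* on $Obj$ if there is a bijection $\varphi$ between their states such that, respectively:

1. $\varphi$ maps $\Gamma(o,Obj)$ onto $\Gamma(\nu(o),Obj)$ for every operator $o$, for some bijection $\nu$ between the operators;
2. $\varphi$ maps $T(D,Obj)$ onto $T(D',Obj)$;
3. $\varphi$ maps $\Gamma(D,Obj)$ onto $\Gamma(D',Obj)$.

We write $D\cong_{op}D'$, $D\cong_{tr}D'$ and $D\cong_{reach}D'$ when the condition holds for every $Obj$.

Each condition implies the next. Functional equivalence is the special case of $\cong_{reach}$ in which $\varphi$ is induced by one arity-preserving bijection of predicates. For contrast with our theorems, we record an easy observation, analogous to the decidability of uniform equivalence in Datalog (Sagiv, 1988).

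**Proposition 1.** *Functional equivalence is decidable.*

*Proof.* There are finitely many predicate mappings, so fix one and identify the predicates. Let $k\geq1$ bound the number of parameters of an operator. It suffices to compare the reach sets on at most $k$ objects. Suppose they agree there, and consider a transition of either domain. Its action uses only objects from a set $U$ of size at most $k$. On the restriction of the state to $U$, the other domain has a plan with the same result. That plan touches only atoms over $U$, so it also reproduces the original transition. ∎

## 5. The road map of the proofs

The first construction has a graph $H$, two extra edge sets $A$ and $Z$, and a static switch with two positions. In one domain, the two positions give the graphs $H\cup A\cup Z$ and $H$. In the other, they give $H\cup A$ and $H\cup Z$. If no component meets both $A$ and $Z$, the components can be redistributed between the positions to give an isomorphism.

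We place $A$ at the start of a computation and $Z$ at its end. Components ignore edge directions, so the computation can create an atom by following a deletion backwards. This is why no add effects are needed.

The other two constructions use a switch that operators can change. One domain flips it when a computation finishes, and the other does not. The domains are isomorphic if these flips can be absorbed by relabelling the switch state by state. Whether such a relabelling exists is undecidable, and when it exists it can be hard to compute.

## 6. Theorems

### 6.1 Simple Domains Undecidability Theorem

**Theorem 1.** *From a two-counter machine $M$ one can compute domains $D_0$ and $D_1$ with the following properties.*

1. *They have the same predicates, of arity at most five, and differ in one precondition of one operator. They are simple, have no add effects, and have only primitive operators.*
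2. *If $M$ does not halt, then $D_0\cong_{op}D_1$, with operator names preserved.*
3. *If $M$ halts, then for every sufficiently large $Obj$ the domains are not reach isomorphic on $Obj$.*

This theorem is proven in Appendix A.

**Corollary 1.** *Let $\approx$ be any relation that, on domains with the same predicates, is implied by $\cong_{op}$ and implies $\cong_{reach}$. Then $\approx$ is undecidable. Each relation in Definition 4.1 is $\Pi^0_1$-complete, and no computable function of two domains bounds the number of objects needed to refute it.*

*Proof.* By Theorem 1, $D_0\approx D_1$ exactly when $M$ does not halt. Each condition in Definition 4.1 is decidable for a given $Obj$. This gives membership in $\Pi^0_1$, and it shows that a computable bound would give a decision procedure. ∎

The corollary also covers a natural way of allowing additional predicates. One could ask, for each $Obj$, for an injective translation of states that preserves and reflects reachability. On domains with the same predicates, this is $\cong_{reach}$.

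### 6.2 One-Parameter Undecidability Theorem

**Theorem 2.** *The relation $\cong_{tr}$ is $\Pi^0_1$-complete for domains in which every operator has at most one parameter, two predicates are unary, and all other predicates are nullary.*

This theorem is proven in Appendix B. If all predicates are nullary, the objects play no role and the problem is decidable.

### 6.3 Complexity Gap Theorem

The *reach problem* of a fixed domain $D$ asks, given $Obj$ and two states $s$ and $t$, whether $(s,t)\in\Gamma(D,Obj)$.

**Theorem 3.** *There are domains $E_0$ and $E_1$ with the same predicates, of arity at most two, such that $E_0\cong_{tr}E_1$, the reach problem of $E_0$ is in P, and the reach problem of $E_1$ is PSPACE-complete.*

This theorem is proven in Appendix C. Consequently, unless P = PSPACE, no family of reach isomorphisms from $E_1$ to $E_0$ is computable in polynomial time.

## 7. Constructing the simple domains

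### 7.1 Simulating a machine without add effects

We represent each counter of $M$ by a stack of objects. The *control atoms* are the nullary atoms $start$ and $q\in Q$. The following *moves* describe the initialisation and the instructions. Each has two sides and is read in both directions.

| Move | Left side | Right side |
|---|---|---|
| initialise | $start$ | $q_0,\ top_1(x),\ top_2(x),\ bot(x),\ used(x)$ |
| increment | $q,\ top_i(x)$ | $q',\ top_i(y),\ link(y,x),\ used(y)$ |
| zero | $q,\ top_i(x),\ bot(x)$ | $q',\ top_i(x),\ bot(x)$ |
| decrement | $q,\ top_i(y),\ link(y,x),\ used(y)$ | $q'',\ top_i(x)$ |

Introduce a nullary predicate $lock$. For each move $\mu$ with variables $\bar x$, introduce a predicate $mid_\mu$, and for each side $S$ of $\mu$ a predicate $peak_{\mu,S}$. For each pair $(\mu,S)$, the domain $K$ has two operators with the common precondition

$$S\cup\{mid_\mu(\bar x),\ peak_{\mu,S}(\bar x),\ lock\}.$$

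Both delete $peak_{\mu,S}(\bar x)$ and $lock$. In addition, one deletes $S$ and the other deletes $mid_\mu(\bar x)$.

**Lemma 1.** *Let $W$ be the component of the state $\{start\}$ in $T(K,Obj)$. If a state of $W$ contains $q_h$, then $M$ halts. If $M$ halts and $Obj$ is sufficiently large, then a state of $W$ contains $q_h$.*

### 7.2 The switch

We temporarily use two distinct constants $0,1\in Obj$. Let $p_1,\dots,p_m$ be the predicates of $K$ other than $start$. Give each $p_j$ a new first argument, and set it to $1$ throughout the operators of $K$. The *core* of a state is the state of $K$ formed by its atoms $p_j(1,\dots)$, together with $start$ if present.

Add nullary flags $f_1$ and $f_2$, a unary predicate $C$ and a ternary predicate $Or$. Let

$$Tab=\{Or(i\vee j,\,i,\,j): i,j\in\{0,1\}\}\ \cup\ \{p_j(0,\dots,0):1\le j\le m\}.$$

The operator *test* deletes $f_1$. Its precondition is

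$$\{f_1,\ start,\ C(w_m)\}\ \cup\ Tab\ \cup\ \{Or(w_j,w_{j-1},r_j),\ p_j(r_j,\bar y_j):1\le j\le m\},$$

where $w_0$ is the constant $0$ and all other $w_j$, $r_j$ and $\bar y_j$ are distinct variables.

For $b\in\{0,1\}$, the domain $\hat D_b$ consists of the operators of $K$, the operator *test*, and an operator *finish*. The latter has precondition $\{f_2,\ q_h(1),\ C(b)\}$ and deletes $f_2$. Every atom other than the core atoms and the flags is static.

**Lemma 2.** *Let $s$ contain $f_1$, $start$ and $Tab$.*

1. *If $C(0)\in s$, then test is applicable in $s$.*
2. *If $C(1)\in s$ and the core of $s$ is not $\{start\}$, then test is applicable in $s$.*
3. *If the core of $s$ is $\{start\}$ and its static atoms are exactly $Tab\cup\{C(1)\}$, then test is not applicable in $s$.*

### 7.3 Removing the constants

To obtain $D_b$ from $\hat D_b$, give every operator two new parameters $u$ and $v$. Insert them as the first two arguments of every atom, and replace $0$ by $u$ and $1$ by $v$. The two domains differ only in that *finish* requires $C(u,v,u)$ in $D_0$ and $C(u,v,v)$ in $D_1$.

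## 8. Constructing the complex domains

### 8.1 Signed domains

A *signed domain* is a domain $B$ in which each operator $o$ has a sign $\varepsilon(o)\in\mathbb Z_2$ and finitely many *alarms*. An alarm $X$ is a set of atoms over the parameters of $o$ and possibly further variables. It may contain an add effect of $o$ only if the predicate of that effect does not occur in $Del(o)$.

Let $o^X$ have preconditions $Pre(o)\cup X$, add effects $Add(o)\setminus X$ and delete effects $Del(o)$. Wherever it is applicable, it acts as $o$ does. A *step* is a triple $(s,o,t)$ with $(s,t)\in\Gamma(o,Obj)$. It is *loose* if $(s,t)\in\Gamma(o^X,Obj)$ for some alarm $X$ of $o$, and *tight* otherwise.

Add nullary atoms $c_0$ and $c_1$. We write $c_i$ also for $\{c_i\}$, and $\top$ for $\{c_0,c_1\}$. For non-empty $I,J\subseteq\top$, let $o[I\to J]$ be $o$ with further preconditions $I$, delete effects $I\setminus J$ and add effects $J\setminus I$. The ordinary domain $B^\varepsilon$ has the operators

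$$o[c_i\to c_{i+\varepsilon(o)}],\qquad o[\top\to J],\qquad o^X[c_i\to c_j]$$

for all $o$, all $i,j\in\mathbb Z_2$, all non-empty $J$ and all alarms $X$ of $o$. The domain $B^0$ is defined in the same way with every sign replaced by zero.

We write their states as pairs $(s,I)$, where $s$ is a state of $B$ and $I\subseteq\top$ is the *switch*. A step $(s,o,t)$ contributes exactly the following edges to $T(B^\varepsilon,Obj)$:

- **(E1)** from $(s,\top)$ to $(t,J)$, for every non-empty $J$;
- **(E2)** from $(s,c_i)$ to $(t,c_{i+\varepsilon(o)})$, for both $i$, if the step is tight;
- **(E3)** from $(s,c_i)$ to $(t,c_j)$, for all $i$ and $j$, if the step is loose.

**Lemma 3 (Switching Lemma).** *Suppose $g$ maps the states of $B$ over $Obj$ to $\mathbb Z_2$, and $g(s)+g(t)=\varepsilon(o)$ for every tight step $(s,o,t)$. Then $B^0$ and $B^\varepsilon$ are transition isomorphic on $Obj$.*

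### 8.2 The domains of Theorem 2

For a two-counter machine $M$, the signed domain $B_M$ has the labels as nullary predicates and two unary predicates $N_1$ and $N_2$. Its operators are the following.

| Operator | Requires and deletes | Adds | Alarms | Sign |
|---|---|---|---|---|
| increment | $q$ | $q',\ N_i(x)$ | $\{N_i(x)\}$ | 0 |
| zero | $q$ | $q'$ | $\{N_i(x)\}$ | 0 |
| decrement | $q,\ N_i(x)$ | $q''$ | | 0 |
| restart | $q_h$ | $q_0$ | $\{N_1(x)\},\ \{N_2(x)\}$ | 1 |

In addition, an operator that deletes a label $q$ has the alarm $\{r\}$ for every label $r\ne q$.

### 8.3 The domains of Theorem 3

A *sweeping machine* has a finite alphabet $\Sigma$, a finite set $Y$ of modes, and functions $\delta:Y\times\Sigma\to Y\times\Sigma$ and $\tau:Y\to Y\cup\{acc,rej\}$. A *pass* starts in some mode and rewrites a word letter by letter using $\delta$, ending in a mode $k$. If $\tau(k)\in Y$, the next pass starts in mode $\tau(k)$ on the reversal of the new word. Otherwise $\tau(k)$ is the verdict.

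**Lemma 4.** *There is a sweeping machine that reaches a verdict from every mode and word, and for which acceptance is PSPACE-hard.*

Fix such a machine. We keep its word on two linked lists, whose first objects are marked by $in$ and $out$. For $a\in\Sigma$, the atom $a(x,y)$ says that $x$ holds the letter $a$ and is followed by $y$. The control atoms are now the modes together with $acc$, $rej$, $acc'$, $rej'$, $done$ and $root$. In the following *rules*, $\delta(k,a)=(k',b)$ and $v\in\{acc,rej\}$.

| Rule | Left side $L$ | Right side $R$ |
|---|---|---|
| write | $k,\ in(x),\ a(x,y),\ out(z)$ | $k',\ in(y),\ b(x,z),\ out(x)$ |
| turn | $k,\ in(x),\ end(x),\ out(z)$ | $\tau(k),\ in(z),\ end(x),\ out(x)$ |
| erase | $v,\ in(x),\ a(x,y)$ | $v,\ in(y),\ free(x)$ |
| close | $v,\ in(x),\ end(x)$ | $v',\ free(x)$ |
| accept | $acc',\ out(x),\ end(x)$ | $done,\ free(x)$ |
| reject | $rej',\ out(x),\ end(x)$ | $root,\ free(x)$ |
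| return | $done$ | $root$ |

Let $run$ be a new nullary atom. Each rule gives a *forward* operator with precondition $L\cup\{run\}$, delete effects $L\setminus R$ and add effects $R\setminus L$. Exchanging $L$ and $R$ gives its *backward* operator.

We arrange the atoms of the rules in five families of *groups*, where a dot ranges over all objects:

- **(G1)** all control atoms;
- **(G2)** $in(\cdot),\ acc',\ rej',\ done,\ root$;
- **(G3)** $out(\cdot),\ done,\ root$;
- **(G4)** for each object $x$: $free(x)$, $end(x)$ and all $a(x,\cdot)$;
- **(G5)** for each object $x$: $free(x)$, $in(x)$, $out(x)$ and all $a(\cdot,x)$.

A *pattern* of a family is one of its listed atoms, with the dot replaced by a new variable.

The following *auxiliary* operators make reachability trivial when a group contains two true atoms. They use a nullary atom $chaos$ and a predicate $probe_G$ for each family $G$. The argument $x$ of $probe_G$ is omitted for (G1)–(G3).

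1. For each pattern $\alpha$ of $G$: require and delete $run$ and $\alpha$, and add $probe_G(x)$.
2. For each pattern $\beta$ of $G$: require $probe_G(x)$ and $\beta$, and add $chaos$.
3. Require $probe_G(x)$ and $run$, and add $chaos$.
4. Require $chaos$, and add or delete any single other atom, or delete $chaos$ itself.

The two return operators have sign 1, and all others have sign 0. The alarms are as follows.

- Each auxiliary operator has the empty set as an alarm, so its steps are always loose.
- Each rule operator of sign 0 has an alarm for every two patterns of one family that have different predicates. These alarms use new variables, with a shared object variable in (G4) and (G5).
- Each return operator has a one-atom alarm for every predicate except $run$, $free$ and the control atom that it requires.

Call this signed domain $B$, and put $E_0=B^0$ and $E_1=B^\varepsilon$. A state of $B$ is *live* if it contains $run$, no $probe$ or $chaos$ atom, and at most one atom from each group.

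**Lemma 5.** *The domain $B$ has the following properties.*

1. *A rule operator takes a live state to a live state, and the opposite operator leads back. At most one forward action is applicable in a live state.*
2. *An auxiliary operator takes a live state to a non-live state without successors.*
3. *A non-live state that has a successor reaches every state by a walk containing a loose step.*
4. *The forward run from a live state $s$ ends in a state $\mathrm{nf}(s)$ that is computable in polynomial time. A live state $s$ reaches a live state $t$ exactly when $\mathrm{nf}(s)=\mathrm{nf}(t)$.*

## 9. Worked examples

The first example shows that isomorphism need not come from a renaming. Take nullary predicates $p_1,\dots,p_4$ and two operators that require all four. The first operator deletes $p_1$ and $p_2$. The second deletes $p_1$ and $p_3$ in one domain, and $p_3$ and $p_4$ in the other.

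Each transition graph has just two edges, from the full state to two different states. The domains are therefore operator isomorphic. However, the two end states share an atom in the first domain and are disjoint in the second. No predicate mapping makes the reach sets equal.

The second example explains why Proposition 1 is proved directly, even for simple domains. Let $p\to q$ be the operator that requires and deletes $p$ and adds $q$. Compare

$$\{p\to q,\ q\to r,\ r\to p\}\quad\text{and}\quad\{p\to q,\ q\to p,\ q\to r,\ r\to q\}.$$

For distinct atoms, $u\to v$ and $v\to w$ reproduce $u\to w$. They are applied in this order if $v$ is false, and in the opposite order otherwise. Hence the two domains have equal reach sets. Both are simple, and the one-atom states show that every operator is primitive.

Thus functionally equivalent simple domains can have different numbers of primitive operators, contrary to the Simple Domains Reachability Theorem of Shrinah et al. None of our proofs uses that theorem.

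## 10. Conclusions and future work

Functional equivalence is decidable because a predicate mapping lets each transition be checked on the objects of one action. With arbitrary translations of states, validation becomes undecidable for simple STRIPS domains, and no computable number of objects suffices for testing. Moreover, an isomorphism can relate an easy reach problem to a PSPACE-complete one. A complete validator that extends D-VAL must therefore restrict its translations or its domains.

Our results concern the whole state space. The isomorphisms in Theorems 2 and 3 need not preserve operator names, and Theorem 3 concerns fully specified goal states. We leave open whether isomorphism is decidable when it must preserve the arguments of actions as well as their names. We also leave open the case of domains without delete effects.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

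Call a state of $K$ *plain* if it has no $lock$ or $peak$ atom. A plain state has no successor. Each of its predecessors is a disjoint union

$$w\cup S\cup\{mid_\mu(\bar x),\ peak_{\mu,S}(\bar x),\ lock\},$$

where $S$ is a side of the ground move $\mu(\bar x)$ and $w$ is plain. Such a state has no predecessor, because every operator deletes $lock$. Its only $peak$ atom determines the move, the side and the objects. Hence it has exactly two successors, $w\cup S$ and $w\cup\{mid_\mu(\bar x)\}$.

Travelling between plain states therefore amounts to exchanging a ground side with its $mid$ atom, or conversely. Such an exchange is possible exactly when the inserted atoms are absent from the remainder $w$.

Suppose a plain state has one control atom and no $mid$ atom. Every side contains exactly one control atom, so an exchange produces a state with one $mid$ atom and no control atom. The next exchange must insert one of the two sides of the same ground move. Two exchanges thus either cancel or apply a move, in either direction, with the inserted side absent from the remainder.

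An *encoding* of a configuration $(q,n_1,n_2)$ uses distinct objects $b$ and $x^i_j$, for $i\in\{1,2\}$ and $1\le j\le n_i$. Put $x^i_0=b$. The encoding consists of

$$q,\quad bot(b),\quad used(b),\quad used(x^i_j),\quad link(x^i_j,x^i_{j-1}),\quad top_i(x^i_{n_i}).$$

The moves act on $\{start\}$ and on encodings as follows.

- The initialisation move joins $\{start\}$ to the encodings of $(q_0,0,0)$. It applies to no other encoding.
- A zero move, in either direction, requires $n_i=0$ and changes only the label.
- A forward increment or backward decrement inserts $used(y)$. Hence $y$ is a new object, and it is pushed on stack $i$.
- A backward increment or forward decrement requires a link from the top of stack $i$. Hence $n_i>0$, and the top object is popped.

So each move between encodings follows one step of $M$, forwards or backwards. Every state of $W$ is $\{start\}$, an encoding of a configuration in the component of $(q_0,0,0)$, or one of the intermediate states above. An intermediate state contains $q_h$ only if an adjacent encoding does. By Fact 1, the presence of $q_h$ in $W$ implies that $M$ halts.

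Conversely, a halting run can be followed by moves whenever $|Obj|$ exceeds the largest value of $n_1+n_2$ on that run. ∎

### A.2 Proof of Lemma 2

For (1), assign $0$ to every variable.

For (2), choose a true core atom $p_\ell(1,\bar y)$. Put $r_\ell=1$ and $\bar y_\ell=\bar y$. Put $w_j=1$ for $j\geq\ell$, and assign $0$ to all other variables.

For (3), an applicable action would have $w_m=1$. The only true $Or$ atoms are those of the truth table, and $w_0=0$, so some $r_j$ equals $1$. Then $p_j(1,\bar y_j)$ is a true core atom other than $start$, a contradiction. ∎

### A.3 Proof of Theorem 1 using Lemmas 1 and 2

**The form of the domains.** The predicates of $\hat D_b$ have arity at most three, so those of $D_b$ have arity at most five. Different operators delete different sets of predicates, so the domains are simple.

Only *test* deletes $f_1$, and only *finish* deletes $f_2$, so both are primitive. Each $peak$ predicate is deleted by exactly two operators. Each of these deletes a predicate that the other leaves unchanged. Since nothing can be added back, neither can be replaced by a plan of other operators. This proves (1).

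**The graphs with constants.** Fix $Obj$ with $0\ne1$. The transition graph of $\hat D_b$ is a disjoint union over the choices of static atoms. All the parts have the same vertex set $V$, whose elements consist of a core and a set of flags. If $C(0)$ and $C(1)$ have the same truth value, the two domains give identical parts.

Fix a choice $e$ of the static atoms other than $C(0)$ and $C(1)$. Define three edge sets on $V$:

- $H$ consists of the edges of the operators of $K$ and the edges of *test* under $e\cup\{C(1)\}$;
- $A$ consists of the edges of *test* under $e\cup\{C(0)\}$ that are not in $H$;
- $Z$ consists of the edges that delete $f_2$ at a core containing $q_h$.

By Lemma 2(1), every *test* edge in $H$ is also present under $e\cup\{C(0)\}$. The remaining parts are therefore as follows.

| Static atoms | $\hat D_0$ | $\hat D_1$ |
|---|---|---|
| $e\cup\{C(0)\}$ | $H\cup A\cup Z$ | $H\cup A$ |
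| $e\cup\{C(1)\}$ | $H$ | $H\cup Z$ |

By Lemma 2(2), every edge of $A$ has core $\{start\}$.

**The case in which $M$ does not halt.** Let $\varphi$ fix each state whose core lies in $W$. In every other state, let it exchange the truth values of $C(0)$ and $C(1)$. No edge joins a core in $W$ to a core outside $W$.

Over $W$ there are no edges of $Z$, by Lemma 1, so the two columns of the table agree. Outside $W$ there are no edges of $A$, so the columns agree once the rows are exchanged. Thus $\varphi$ is an isomorphism that preserves operator names.

**The case in which $M$ halts.** Write $X^*$ for the reflexive and transitive closure of an edge set $X$. We have

$$(H\cup A)^*\cap(H\cup Z)^*=H^*.$$

Indeed, the two states of a pair in $(H\cup A)^*$ agree on $f_2$, while a walk that uses $Z$ loses $f_2$ permanently.

Let $F$ be a graph with one component, and let $\mathcal H(X)$ be the set of homomorphisms from $F$ to $(V,X^*)$. The sets $\mathcal H(H\cup A)$ and $\mathcal H(H\cup Z)$ lie in $\mathcal H(H\cup A\cup Z)$, and their intersection is $\mathcal H(H)$. By Fact 2 and inclusion–exclusion,

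$$\hom(F,\Gamma(\hat D_0,Obj))-\hom(F,\Gamma(\hat D_1,Obj))=\sum_e\bigl|\mathcal H(H\cup A\cup Z)\setminus\bigl(\mathcal H(H\cup A)\cup\mathcal H(H\cup Z)\bigr)\bigr|.\tag{1}$$

Every term is non-negative. Take $e=Tab$, and take $Obj$ large enough for Lemma 1. By Lemma 2, $A$ contains the edge that deletes $f_1$ at the vertex with core $\{start\}$ and both flags true. By Lemma 1, the component of this edge in $H\cup A\cup Z$ also contains an edge of $Z$. Let $F$ be this component.

The edge of $Z$ is not in $(H\cup A)^*$, because it changes $f_2$. The edge of $A$ is not in $(H\cup Z)^*$. A walk between its ends deletes only $f_1$, so it would be a single *test* edge of $H$, contrary to the definition of $A$. The inclusion map of $F$ is therefore counted on the right of (1), and the difference is positive.

**Removing the constants.** The ground atoms of $D_b$ are partitioned by their first two arguments $(u,v)$. Each action touches one part only. A state is thus a tuple indexed by $Obj^2$, each transition changes one coordinate, and the reach set is the direct product of the reach sets of the coordinates.

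For $u\neq v$, the coordinate is $\hat D_b$ with $0=u$ and $1=v$. For $u=v$, the two domains have identical actions.

If $M$ does not halt, apply $\varphi$ in each coordinate with $u\ne v$ and the identity in the others. This proves (2).

If $M$ halts, take $F$ as above. Each coordinate receives at least one homomorphism from $F$, because reach sets are reflexive. The counts for the two domains agree when $u=v$, and the count for $D_0$ is larger when $u\neq v$. By Fact 2,

$$\hom(F,\Gamma(D_0,Obj))>\hom(F,\Gamma(D_1,Obj)).$$

This proves (3). ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 3

Let $\varphi$ exchange $c_0$ and $c_1$ in $(s,I)$ exactly when $g(s)=1$. For each step, this bijection preserves the edge set (E1). For a loose step, it also preserves (E3). For a tight step, it maps the edge from $(s,c_i)$ to $(t,c_i)$ of $B^0$ to the edge from $(s,c_{i+g(s)})$ to $(t,c_{i+g(t)})$. Since $g(s)+g(t)=\varepsilon(o)$, these are exactly the edges (E2) of $B^\varepsilon$. ∎

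### B.2 Proof of Theorem 2 using Lemma 3

The domains $B_M^0$ and $B_M^\varepsilon$ have the required form, and membership in $\Pi^0_1$ was shown in Corollary 1. We prove that $B_M^0\cong_{tr}B_M^\varepsilon$ exactly when $M$ does not halt.

A state of $B_M$ with exactly one label $q$ represents the configuration $(q,|N_1|,|N_2|)$. By the alarms, every tight step starts and ends in such a state. A tight increment adds a new atom, and a tight zero step has an empty counter. Hence every tight step of sign 0 follows one step of $M$. The only tight restart step goes from $\{q_h\}$ to $\{q_0\}$.

Suppose $M$ does not halt. Put $g(s)=1$ if $s$ represents a configuration whose run reaches $q_h$, and $g(s)=0$ otherwise. Tight steps of sign 0 preserve $g$, while $g(\{q_h\})=1$ and $g(\{q_0\})=0$. Lemma 3 gives an isomorphism for every $Obj$.

Suppose $M$ halts, and let $Obj$ be large enough for its run. All steps along one edge of $T(B_M,Obj)$ have the same sign, which is 1 exactly when the edge deletes $q_h$. Call an edge tight if all its steps are tight. The run followed by a restart is a closed walk, say of length $\ell$. All its edges are tight, and exactly one has sign 1.

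We count the closed walks of length $\ell$ in the two transition graphs. Each lies over a closed walk of $T(B_M,Obj)$, and its switch is either always $\top$ or always a singleton. Over a fixed closed walk, both domains have exactly one lift of the first kind.

The lifts of the second kind are the solutions of a linear system over $\mathbb Z_2$, with one equation for each tight edge of the walk. The system for $B_M^0$ is the homogeneous version of the system for $B_M^\varepsilon$, so it has at least as many solutions. Over the halting walk, the two systems have two solutions and no solution, respectively. Thus $B_M^0$ has strictly more closed walks of length $\ell$, and the graphs are not isomorphic. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof of Lemma 4

Fix a deterministic linear bounded automaton that always halts and accepts a PSPACE-complete language. One is obtained by padding any PSPACE-complete language. Write its configuration as a word, with the machine state attached to the scanned letter.

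The sweeping machine keeps a direction bit, which changes at every turn. A pass performs the next step of the automaton if the head moves in the direction of that pass. Every two passes thus perform at least one step. A halting state is remembered in the mode and reported at the next turn.

To force termination from arbitrary modes and words, attach a digit in base $d$ to each letter. The mode has a carry bit, which is set at every turn. A pass with direction bit 0 adds this carry to the number formed by the digits, reading the least significant digit first. If a carry remains at the end of such a pass, the machine rejects.

After the first turn, every second pass increments this clock, so every run reaches a verdict. A computation of the automaton on $\ell$ cells has length $2^{O(\ell)}$. For a sufficiently large constant $d$, a clock started at zero does not overflow during its simulation. ∎

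### C.2 Proof of Lemma 5

**(1)** On either side of a rule, each variable has exactly one atom in its group (G5). These atoms have pairwise different predicates. An action applicable in a live state therefore assigns distinct objects to distinct variables.

For such an assignment, inspection of the rules shows that each group contains either no atom of either side or exactly one atom of each side. Every atom of a rule belongs to some group. Hence the result is live and the add effects were false before the action, so the opposite operator restores the state.

A live state has at most one control atom, one $in$ atom, one $out$ atom, and one atom in each group (G4). These determine the forward action, if there is one.

**(2)** Only auxiliary operators of type 1 are applicable in a live state. Such an operator deletes $run$ and the only true atom of the probed group. No operator is applicable afterwards.

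**(3)** Let $s$ be non-live and have a successor. We first show that it reaches a state containing $chaos$. Assume that $chaos\notin s$.

- If $run\notin s$, the applicable operator must be of type 2.
- If $s$ contains $run$ and a $probe$ atom, an operator of type 3 is applicable.
- Otherwise, $s$ contains $run$ and two different atoms of one group. An operator of type 1 deletes one of them, and an operator of type 2 detects the other.

Once $chaos$ holds, operators of type 4 reach any state by a non-empty walk. Their steps are loose.

**(4)** In a live state, follow the letter atoms from the objects marked $in$ and $out$, when these exist. By (G4), each of the two lists is uniquely determined. By (G5), they have no repetitions, are disjoint, and contain no free object.

Call the state *complete* if its control atom is a mode, both lists exist, and both finish at an object marked $end$. The forward run from a complete state finishes the current pass and then simulates the sweeping machine. By Lemma 4 it reaches a verdict. It then frees every object of both lists and stops at $root$.

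Hence $\mathrm{nf}(s)$ can be written down without simulating the machine. Replace the control atom by $root$, remove the two pointers and the letter and $end$ atoms of both lists, and mark the objects of both lists as free.

If the state is not complete, its forward run has length $O(|Obj|)$ and can be simulated directly:

- If it has no mode, the run makes at most $|Obj|$ erase steps and three further steps.
- If it has a mode but lacks a pointer, no forward operator is applicable.
- If the $in$ list has no $end$, the run stops when that list is exhausted.
- If only the $out$ list has no $end$, it becomes the $in$ list at the first turn. The run stops when write or erase steps have exhausted it.

By (2), a walk between live states uses only rule operators. The last assertion now follows from (1) and Fact 1. ∎

### C.3 Proof of Theorem 3 using Lemmas 3–5

**The domains are transition isomorphic.** Call a state *clean* if it consists of $run$, one of $done$ and $root$, and any number of $free$ atoms. Put $g(s)=1$ if $s$ is live and its forward run, including $s$ itself, visits a clean state containing $done$. Put $g(s)=0$ otherwise. We verify the condition of Lemma 3. Auxiliary steps are loose and need no check.

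A tight return step joins a clean $done$ state and the corresponding clean $root$ state. Their values are 1 and 0, as required.

Consider a tight rule step $(s,o,t)$ of sign 0. Every add effect of $o$ shares a group with a precondition that has a different predicate. For a control atom the group is (G1), for $end(x)$ it is (G4), and for all others it is (G5). No alarm holds in $s$, so every add effect of the action is false in $s$.

The predicates of the atoms in $L\cap R$ do not occur in the delete effects, so these atoms remain true. The opposite operator therefore takes $t$ back to $s$. By Lemma 5(1), either both states are live or neither is.

If neither is live, both have value 0. If both are live, one is the forward successor of the other, and the earlier one does not contain $done$. Hence $g(s)=g(t)$. Lemma 3 gives $E_0\cong_{tr}E_1$.

**The loose steps between live states.** The alarms of rule operators of sign 0 are false in live states. A return step between live states is loose exactly when its states are not clean. A live state containing $root$ is its own normal form, and the backward return operator is applicable in it. Consequently:

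$(*)$ The live states with normal form $r$ have a loose step among them exactly when $r$ contains $root$ and is not clean.

**The reach problem of $E_0$ is in P.** Consider distinct states $(s,I)$ and $(t,J)$. By (E1)–(E3), the answer is negative if $I$ or $J$ is empty, or if $J=\top\neq I$. If $I$ and $J$ are different singletons, the answer is positive exactly when $B$ has a walk from $s$ to $t$ containing a loose step. In the remaining cases, it is positive exactly when $B$ has a non-empty walk from $s$ to $t$.

Lemma 5 decides both kinds of walk in polynomial time.

- If $s$ is not live, both kinds exist when $s$ has a successor, and neither exists otherwise.
- If $s$ and $t$ are live, both kinds require $\mathrm{nf}(s)=\mathrm{nf}(t)$. A non-empty walk then exists unless $s=t$ and no rule operator is applicable in $s$. The live states with one normal form are mutually reachable, so $(*)$ decides whether a loose step can be included.
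- If $s$ is live and $t$ is not, a walk must end with an auxiliary step of type 1 from a live state $s'$. This step is loose. There are polynomially many candidates for $s'$, one for each choice of the deleted atom. We test whether some candidate is a live predecessor of $t$ with $\mathrm{nf}(s')=\mathrm{nf}(s)$.

**The reach problem of $E_1$ is PSPACE-complete.** States have polynomial size, so a walk can be guessed in polynomial space. Membership follows from NPSPACE = PSPACE (Savitch, 1970).

For hardness, take a mode $k$ and a word $w$, and use $|w|+2$ objects. Let $s$ consist of $run$, $k$, an $in$ list spelling $w$, and an empty $out$ list, each list with its own $end$ object. Then $t=\mathrm{nf}(s)$ is the clean $root$ state in which every object is free.

By Lemma 5(2) and $(*)$, every walk from $s$ to $t$ uses only tight steps. Along any such walk, the index of a singleton switch changes by $g(s)+g(t)=g(s)$. This value is 1 exactly when the sweeping machine accepts $w$ from mode $k$. Hence $(s,c_0)$ reaches $(t,c_1)$ in $E_1$ exactly when the machine accepts, and Lemma 4 completes the proof. ∎
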